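\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{How Many Chances Are Enough? The Menu Size of Personalized Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Menu Size of Personalized Submodular Maximization}
\institute{}
\maketitle

\begin{abstract}
In personalized submodular maximization, we store a menu of candidate sets of size $k$, and each of $m$ users takes the set that is best for her own monotone submodular function. The goal is to compete with the best menu of $l$ sets. The optimal ratio $1-1/e$ can be reached by enumerating all partitions of the users or by storing one set per user, but neither method scales to a large population. In this paper, we determine how many sets an efficient algorithm has to store to reach the ratio $1-1/e-\epsilon$. For fixed $l\geq2$ and small $\epsilon$, the answer is $k^{\Theta(\epsilon^{-1}\log l)}$, regardless of the numbers of users and items. In terms of $m$ alone, it is $m^{1-\Theta(\epsilon/\log l)}$. Our algorithm is deterministic, runs in polynomial time, and assumes nothing about how the users are related. It also learns, from polynomially many samples of an arbitrary distribution, a menu that serves new users. The matching lower bounds are unconditional and hold for all randomized algorithms that make polynomially many value queries. We also find the exact exponents at which personalization begins to help: $k^{1-\delta}$ or $m^{1/2-\delta}$ sets cannot improve on the guarantee of a single greedy set, while $O(\min\{k,\sqrt m\})$ sets can.
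\end{abstract}

\section{Introduction}
Submodular functions model utilities with diminishing returns, such as the value of a list of recommendations. A service with many users faces many such functions $f_1,\dots,f_m:2^\Omega\to\mathbb{R}_{\geq0}$. One common solution ignores their differences, and a separate solution for each is expensive to compute and store. Yuan and Tang \cite{YT} proposed keeping a few candidate solutions and giving every user the one she values most. The best total utility that $l$ candidates can provide is
\[
OPT_l=\max_{|S_1|,\dots,|S_l|\leq k}\ \sum_{i\in[m]}\max_{j\in[l]}f_i(S_j).
\]
For monotone functions and constant $m$, they obtain the ratio $1-1/e$, which is optimal already for one user \cite{NW}. For large $m$ and $l=2$, their guarantee tends to $(1-1/e)/2$, which a single set also achieves. Yet large $m$ is what their main application calls for. There, the $f_i$ are training samples from an unknown distribution, and the stored candidates should serve a new user.

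We ask the question behind this model: \emph{how many sets must an efficient algorithm store to obtain $(1-1/e-\epsilon)OPT_l$?} One greedy set per user is enough, and running the enumeration of \cite{YT} on groups of logarithmically many users saves a logarithmic factor. Such menus essentially memorize the training users. We show that far smaller menus suffice. For fixed $l$ and small $\epsilon$, the necessary and sufficient number of sets is
\[
k^{\Theta(\epsilon^{-1}\log l)}\ \mbox{ in terms of $k$,}\qquad m^{1-\Theta(\epsilon/\log l)}\ \mbox{ in terms of $m$.}
\]
Since the first bound does not depend on $m$, the menu generalizes to new users.

These bounds come from two theorems. For every integer $t\geq2$, Theorem~\ref{thm:alg} finds $O(\min\{k^{t-1},m^{1-1/t}\})$ sets whose ratio is arbitrarily close to
\[
\frac{2t}{2t+1}\Big(1-e^{-l^{-1/t}}\Big)=1-\frac1e-O\Big(\frac{\log l}{t}\Big).
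\]
Theorem~\ref{thm:lb} shows that a loss of order $\min\{1,(\log l)/t\}$ is unavoidable with $k^{t-\delta}$ or $m^{t/(t+1)-\delta}$ sets, for any $\delta>0$. At the start of this trade-off the exponents are exact. For example, when $l=2$, a single greedy set has ratio $1-e^{-1/2}\approx0.393$. No polynomial-query algorithm does better with $k^{1-\delta}$ or $m^{1/2-\delta}$ sets, whereas $O(\min\{k,\sqrt m\})$ sets give $0.405$.

\subsection{Related Work}
For a single monotone submodular function, the greedy algorithm has ratio $1-1/e$ \cite{NWF}, and polynomially many value queries cannot improve on it \cite{NW}. The work closest to ours is \cite{YT}. Its additive special case is the catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan \cite{KPR}, who gave an approximation scheme for dense instances and proposed building a menu greedily, one solution at a time. Later work on two catalogs treats the case in which a catalog holds at least half of the items \cite{DGK} and proves conditional hardness \cite{Feige,Saket}. Drygala et al.\ \cite{DLM} obtain a constant ratio under a matroid constraint for additive users whose $0/1$ item values are independent. These results concern menus of exactly $l$ sets. We allow a larger menu, and in return need no density, additivity or independence.

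Two-stage submodular maximization \cite{BMKS,SZKK} stores a reduced ground set, on which each new user solves her own optimization problem. Listing all $k$-subsets of that ground set gives a menu, but its size is exponential in $k$.

Several of our tools have known origins. Guessing a few elements of the optimum to raise its density is used for densest $k$-subgraph in \cite{BCCFV}. Cutting a sorted list into blocks is the linear grouping technique from bin packing \cite{FL}, and our learning result is an Occam's razor argument \cite{BEHW}. Our lower bound combines the truncated rank functions of Balcan and Harvey \cite{BH}, the near-transitivity of the consistency graph in the low-degree test of Raz and Safra \cite{RS}, and the hidden-subset method of \cite{NW,Von}. We prove the versions that we need.

\section{Problem Formulation}
The input consists of a set $\Omega$ of $n\geq2$ items, an integer $k\in[n]$, and monotone submodular functions $f_1,\dots,f_m:2^\Omega\to\mathbb{R}_{\geq0}$. That is, the marginal gain $\Delta_i(x,S)=f_i(S\cup\{x\})-f_i(S)$ is nonnegative and nonincreasing in $S$. We write $y^+=\max\{y,0\}$. A set is \emph{feasible} if it has at most $k$ items, and a \emph{menu} is a nonempty family of feasible sets. We study the following problem.

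\begin{center}
\framebox[0.85\textwidth][c]{
\begin{minipage}{0.8\textwidth}
\textbf{P.0}\quad $\max_{\cM}\ \val(\cM)=\sum_{i\in[m]}\max_{S\in\cM}f_i(S)$\\[2pt]
subject to $|\cM|\leq L$, and $|S|\leq k$ for all $S\in\cM$.
\end{minipage}}
\end{center}

Fix $l\geq2$. The benchmark $OPT_l$ is the optimum for $L=l$, while an algorithm may use a larger $L$. An algorithm has \emph{ratio} $\rho$ if its output satisfies $\E[\val(\cM)]\geq\rho\,OPT_l$ on every instance. A \emph{value query} asks for $f_i(S)$, for one user $i$ and any $S\subseteq\Omega$. A \emph{polynomial-query algorithm} makes at most $(nm)^C$ queries for some constant $C$. It may be randomized and may take unlimited time.

We first record what can be done without personalization.

\begin{lemma}\label{lem:single}
The set $S$ chosen by $k$ greedy steps on $F=\sum_if_i$ satisfies $F(S)\geq(1-e^{-1/l})OPT_l\geq OPT_l/(2l)$.
\end{lemma}
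\emph{Proof:} The union of an optimal menu has at most $lk$ items, and its $F$-value is at least $OPT_l$. By submodularity, each greedy step multiplies $(OPT_l-F(S))^+$ by at most $1-1/(lk)$. $\Box$

\section{Algorithm Design for Arbitrary $m$}
Suppose that some feasible set $O$ is much better than the current menu for a group of users. If a greedy run fails to help this group, then the items of $O$ keep large marginal gains for its members throughout the run. If the run helps almost nobody, then the gains of those items are small on average over all users. Hence, reweighting the users by their gains for a typical item of $O$ increases the share of the group, by a factor that we call $1/\lambda$. A share cannot exceed one. So if $t$ successive reweightings all fail, the initial share was at most about $\lambda^t$. We now turn this idea into an algorithm.

Fix an integer $t\geq2$ and $\epsilon\in(0,1)$, and let
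\[
\lambda=l^{-1/t},\quad\alpha=1-e^{-\lambda},\quad\theta=\frac{\epsilon}{7t4^tl},\quad P=\frac{4^t}{\theta}\min\{k^{t-1},m^{1-1/t}\}.
\]
For a menu $\cM$ of value $V>0$, define
\begin{equation}\label{eq:targets}
u_i=\max_{S\in\cM}f_i(S)+\frac{\epsilon V}{m},\quad\tau_i=\frac{u_i}{\alpha},\quad W=\sum_i\tau_i=\frac{(1+\epsilon)V}{\alpha},\quad\sigma=\frac WP.
\end{equation}
We call $\tau_i$ the \emph{target} of user $i$, and write $\tau(G)=\sum_{i\in G}\tau_i$.

For a group $G\subseteq[m]$, the subroutine \textsf{Greedy}$(G)$ starts from $S_0=\emptyset$. For $j=0,\dots,k-1$, it forms $S_{j+1}$ by adding an item $x\in\Omega$ that maximizes
\[
\sum_{i\in G}\tau_i\frac{\Delta_i(x,S_j)}{D_{i,j}},\qquad\mbox{where } D_{i,j}=\tau_i-\min\{f_i(S_j),u_i\}.
\]
It returns $S_k$, together with a \emph{score} $a_i(x)$ and an \emph{excess} $g_i$ for all $i\in G$ and $x\in\Omega$:
\[
a_i(x)=\frac1k\sum_{j=0}^{k-1}\frac{\Delta_i(x,S_j)}{D_{i,j}},\qquad g_i=(f_i(S_k)-u_i)^+.
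\]

\begin{lemma}\label{lem:greedy}
The output of \textsf{Greedy}$(G)$ has the following properties.
\begin{enumerate}
\item[(a)] $\sum_{i\in G}\tau_ia_i(x)\leq\frac1k\big(\lambda\tau(G)+3\sum_{i\in G}g_i\big)$ for every item $x$.
\item[(b)] If $i\in G$ and $f_i(O)\geq\tau_i$, then $\sum_{x\in O}a_i(x)\geq(f_i(O)-3g_i)/\tau_i$.
\item[(c)] $a_i(x)\leq3f_i(\{x\})/\tau_i$ for every $i\in G$ and every item $x$.
\end{enumerate}
\end{lemma}
\emph{Proof:} We have $D_{i,j}\geq\tau_i-u_i=e^{-\lambda}\tau_i\geq\tau_i/3$, which gives (c). By the greedy rule, the left side of (a) is at most $\frac1k\sum_{i\in G}\tau_i\sum_j(f_i(S_{j+1})-f_i(S_j))/D_{i,j}$. The inner sum is a left Riemann sum of a nondecreasing function, so it is at most
\[
\int_0^{u_i+g_i}\frac{d\phi}{\tau_i-\min\{\phi,u_i\}}\leq\lambda+\frac{3g_i}{\tau_i}.
\]
This proves (a). For (b), let $y=f_i(O)/\tau_i\geq1$. For every $j$,
\[
\sum_{x\in O}\Delta_i(x,S_j)\geq f_i(O)-f_i(S_j)\geq y\tau_i-\min\{f_i(S_j),u_i\}-g_i\geq yD_{i,j}-g_i.
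\]
Divide by $D_{i,j}$ and average over $j$. $\Box$

The \textsf{Sorting-based Algorithm} (Algorithm~\ref{alg}) adds one set per round. It keeps a weight $b_i^\pi$ for each user $i$ and each sequence $\pi$ of at most $t$ items. Here $\emptyset$ denotes the empty sequence, and $\pi x$ is $\pi$ followed by $x$. A sorted list of users is \emph{cut into blocks} as follows. A block starts with the first unplaced user and takes further users for as long as its total target stays at most $\sigma$. Thus every block is a single user or has total target at most $\sigma$, and any two consecutive blocks together have total target more than $\sigma$.

\begin{algorithm}[htbp]
\caption{\textsf{Sorting-based Algorithm}}\label{alg}
\begin{algorithmic}[1]
\STATE $\cM\leftarrow\{S\}$, with $S$ from Lemma~\ref{lem:single}; if $\val(\cM)=0$, return $\cM$
\FOR{$\lceil(P/\theta)\log_2(2l)\rceil$ rounds}
\STATE compute (\ref{eq:targets}); let the pool consist of all singletons; $b_i^\emptyset\leftarrow1$ for all $i$
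\FOR{$s=0,\dots,t-1$ and $\pi\in\Omega^s$}
\STATE sort the users by nonincreasing $b_i^\pi$ and cut the list into blocks
\STATE run \textsf{Greedy} on every block and put the returned sets in the pool
\STATE let $a_i^\pi$ and $g_i^\pi$ be the scores and the excess of user $i$ in her block
\STATE $b_i^{\pi x}\leftarrow b_i^\pi\cdot\min\{a_i^\pi(x),4\}$ for all $i\in[m]$ and $x\in\Omega$
\ENDFOR
\STATE add to $\cM$ the set in the pool that increases $\val(\cM)$ the most
\ENDFOR
\RETURN $\cM$
\end{algorithmic}
\end{algorithm}

Call a round \emph{stable} if $\sum_i(f_i(S)-u_i)^+\leq\theta\sigma$ for every set $S$ in its pool. In a stable round, the total excess of every block is at most $\theta\sigma$. The next three lemmas concern a fixed stable round and a fixed feasible set $O$. Let
\[
H_0=1+\frac{4m}{\epsilon P},\quad H=\min\{H_0,4k\},\quad M_\pi=\sum_i\tau_ib_i^\pi,\quad Z_s=\sum_{\pi\in O^s}M_\pi.
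\]
We first show that small blocks keep all weights small.

\begin{lemma}\label{lem:small}
Every score is at most $H_0/k$, and $b_i^\pi\leq(H/k)^s$ for $\pi\in\Omega^s$. Moreover, $1\leq H^s\leq\theta P$ for $0\leq s<t$.
\end{lemma}
\emph{Proof:} If user $i$ lies in block $G$, then $\tau(G)\leq\max\{\tau_i,\sigma\}$. So Lemma~\ref{lem:greedy}(a) gives $k\tau_ia_i^\pi(x)\leq\tau(G)+3\theta\sigma\leq\tau_i+2\sigma$. Since $\tau_i\geq\epsilon W/(2m)$, the bounds on scores and weights follow. If $k^{t-1}\leq m^{1-1/t}$, then $H^{t-1}\leq(4k)^{t-1}\leq\theta P$. Otherwise $H_0\leq2m^{1/t}$, and $H^{t-1}\leq2^{t-1}m^{1-1/t}\leq\theta P$. Finally, $H\geq1$. $\Box$

Next, the total weight of the sequences in $O$ shrinks by about $\lambda$ per step.

\begin{lemma}\label{lem:shrink}
We have
\[
Z_t\leq\Big(\frac1l+19t\theta\Big)W\qquad\mbox{and}\qquad\sum_{s<t}\sum_{\pi\in O^s}\sum_ib_i^\pi g_i^\pi\leq6t\theta W.
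\]
\end{lemma}
\emph{Proof:} Fix $\pi\in O^s$ with $s<t$, and put $\widetilde M_\pi=M_\pi+\sigma(H/k)^s$. Let $G_1,G_2,\dots$ be the blocks for $\pi$, and let $\hat b_j$ and $\check b_j$ be the largest and smallest weights in $G_j$. Either $\hat b_j=\check b_j$ or $\tau(G_j)\leq\sigma$. Because the list is sorted,
\[
\sum_j\hat b_j\tau(G_j)\leq M_\pi+\sigma\sum_j(\hat b_j-\check b_j)\leq M_\pi+\sigma\hat b_1\leq\widetilde M_\pi.
\]
Consecutive blocks satisfy $\sigma\hat b_{j+1}\leq\hat b_j\tau(G_j)+\hat b_{j+1}\tau(G_{j+1})$. Summing over $j$ and adding $\sigma\hat b_1$, we get $\sigma\sum_j\hat b_j\leq3\widetilde M_\pi$. Stability and Lemma~\ref{lem:greedy}(a) now give
\begin{align}
\sum_ib_i^\pi g_i^\pi&\leq\theta\sigma\sum_j\hat b_j\leq3\theta\widetilde M_\pi,\label{eq:excess}\\
M_{\pi x}&\leq\frac1k\sum_j\hat b_j\big(\lambda\tau(G_j)+3\theta\sigma\big)\leq\frac{\lambda+9\theta}{k}\widetilde M_\pi\quad\mbox{for every } x.\label{eq:mass}
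\end{align}
By Lemma~\ref{lem:small}, $\sum_{\pi\in O^s}\widetilde M_\pi\leq Z_s+\sigma H^s\leq Z_s+\theta W$. Hence (\ref{eq:mass}) yields
\[
Z_{s+1}\leq(\lambda+9\theta)(Z_s+\theta W).
\]
We claim that $Z_s\leq(\lambda^s+19s\theta)W$ for all $s\leq t$. This holds for $Z_0=W$. If it holds for some $s<t$, then $Z_s+\theta W\leq2W$ because $20t\theta\leq1$, and therefore $Z_{s+1}\leq\lambda Z_s+19\theta W$. This proves the claim, and with it the first bound. The second follows by summing (\ref{eq:excess}) and using $Z_s+\theta W\leq2W$. $\Box$

In contrast, users for whom $O$ exceeds the target keep their weight. This limits how much they can gain from $O$.

\begin{lemma}\label{lem:stable}
$\sum_i(f_i(O)-\tau_i)^+\leq(1+\epsilon)W/(2tl)$.
\end{lemma}
\emph{Proof:} Let $c_i=\tau_i\sum_{x\in O}(a_i^\emptyset(x)-4)^+$ be the loss from truncating the scores at the first step. If $H_0\leq4k$, then every $c_i$ is zero by Lemma~\ref{lem:small}. Otherwise $H=4k$, so $k\leq P$. Since the singletons are in the pool, Lemma~\ref{lem:greedy}(c) then gives
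\[
\sum_ic_i\leq3\sum_{x\in O}\sum_i(f_i(\{x\})-u_i)^+\leq3k\theta\sigma\leq3\theta W.
\]
So $\sum_ic_i\leq3\theta W$ in both cases.

Let $y_i=f_i(O)/\tau_i$, $\bar y_i=\min\{y_i,4\}$ and $I=\{i:y_i\geq1\}$. Put $B_{i,s}=\tau_i\sum_{\pi\in O^s}b_i^\pi$. Nonnegative numbers satisfy $\sum_x\min\{a(x),4\}\geq\min\{\sum_xa(x),4\}$. Hence, for $i\in I$, Lemma~\ref{lem:greedy}(b) gives
\[
B_{i,1}\geq\tau_iy_i-3g_i^\emptyset-c_i,\qquad B_{i,s+1}\geq\bar y_iB_{i,s}-3\sum_{\pi\in O^s}b_i^\pi g_i^\pi\quad(1\leq s<t).
\]
Unroll this recurrence and sum over $I$. Since $\sum_{i\in I}B_{i,t}\leq Z_t$, Lemma~\ref{lem:shrink} implies
\[
\sum_{i\in I}\tau_iy_i\bar y_i^{\,t-1}\leq Z_t+4^{t-1}(3+18t)\theta W\leq\Big(\frac1l+7t4^t\theta\Big)W=\frac{(1+\epsilon)W}{l}.
\]
It remains to check that $y\min\{y,4\}^{t-1}\geq2t(y-1)$ for $y>1$. For $y\geq4$, this holds because $4^{t-1}\geq2t$. For $y<4$, it holds because the minimum of $y^t/(y-1)$ over $y>1$ is $t(1+\frac1{t-1})^{t-1}\geq2t$. $\Box$

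\begin{theorem}\label{thm:alg}
For all integers $l,t\geq2$ and every $\epsilon\in(0,1)$, Algorithm~\ref{alg} returns a menu $\cM$ with
\begin{align*}
|\cM|&\leq2^{O(t)}\,\epsilon^{-2}\,l^2\log l\cdot\min\{k^{t-1},m^{1-1/t}\},\\
\val(\cM)&\geq(1-2\epsilon)\,\frac{2t}{2t+1}\Big(1-e^{-l^{-1/t}}\Big)OPT_l.
\end{align*}
It uses $n^{O(t)}\mathrm{poly}(m,l,1/\epsilon)$ value queries and arithmetic operations.
\end{theorem}
\emph{Proof:} The bounds on size and time follow from the number of rounds, since each round considers $O(n^{t-1})$ sequences. By Lemma~\ref{lem:single}, the initial value is at least $OPT_l/(2l)$, so we may assume that it is positive. A round that is not stable increases the value by more than $\theta\sigma\geq(\theta/P)V$. Since $(1+\theta/P)^{P/\theta}\geq2$, the final value is at least $OPT_l$ if no round is stable.

Otherwise, consider a stable round, and let $O_1,\dots,O_l$ be an optimal menu. By Lemma~\ref{lem:stable},
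\[
OPT_l\leq W+\sum_{j\in[l]}\sum_i(f_i(O_j)-\tau_i)^+\leq(1+\epsilon)^2\,\frac{2t+1}{2t}\cdot\frac V\alpha.
\]
The final value is at least $V$, and $(1+\epsilon)^{-2}\geq1-2\epsilon$. $\Box$

The analysis holds for any $\lambda\in(0,l^{-1/t}]$, so $\alpha$ may be rounded down to a rational number at an arbitrarily small loss. Taking $t$ large gives the ratio $1-1/e-\epsilon$, both on the given users and on new ones.

\begin{corollary}\label{cor:alg}
Fix $l\geq2$ and $\epsilon\in(0,1)$, and let $t=\lceil4\epsilon^{-1}\ln l\rceil$.
\begin{enumerate}
\item[(a)] A deterministic polynomial-time algorithm has ratio $1-1/e-\epsilon$ and outputs $O(\min\{k^{t-1},m^{1-1/t}\})$ sets.
\item[(b)] Let $\mathcal D$ be any distribution over monotone submodular functions with values in $[0,1]$. Given $O(k^t\log n+\log(1/\delta))$ independent samples from $\mathcal D$, with probability at least $1-\delta$ this algorithm outputs a menu $\cM$ such that
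\[
\E_{f\sim\mathcal D}\Big[\max_{S\in\cM}f(S)\Big]\geq(1-1/e)\max_{|\cM^*|\leq l}\E_{f\sim\mathcal D}\Big[\max_{S\in\cM^*}f(S)\Big]-3\epsilon.
\]
\end{enumerate}
\end{corollary}
\emph{Proof:} By concavity, $1-e^{-\lambda}\geq(1-1/e)\lambda\geq(1-1/e)(1-(\ln l)/t)$. Both $(\ln l)/t$ and $1/(2t)$ are at most $\epsilon/4$. So Theorem~\ref{thm:alg}, with $\epsilon/4$ in place of $\epsilon$, proves (a).

For (b), let $L=O(k^{t-1})$ be at least $l$ and at least the size of the output. There are at most $(n+1)^{kL}$ menus of at most $L$ sets. By Hoeffding's inequality \cite{Hoef} and a union bound, with probability at least $1-\delta$ the average utility of each of them on the sample is within $\epsilon$ of its expectation. Apply this to $\cM$ and to the best $\cM^*$, and use (a). $\Box$

\section{Lower Bounds on the Number of Candidates}
We construct a \emph{null} instance, in which every set is good for very few users, and a \emph{planted} instance, in which $l$ sets are good for almost everyone. Items are polynomials on hyperplanes. A user sits at a point and likes an item according to its value at that point. To please many users unusually well, a set must contain polynomials that agree with each other. The null instance penalizes every large family of agreeing polynomials. The planted instance lifts this penalty for the restrictions of one hidden polynomial, and there are too many polynomials to find it by queries. Giving each user several independent points then raises the exponent of the menu size.

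The auxiliary notation of this section is independent of the previous one. Fix integers $l\geq2$ and $t,r,C\geq1$, and numbers $\delta,\lambda\in(0,1)$ and $\epsilon\in(0,1/2)$. Fix also a distribution $\mathcal P$ over subsets of $[l]$ under which each $j\in[l]$ is included with probability $\lambda$. Put $\kappa=\lceil44t/\delta\rceil$, $N=2t\kappa$ and $D=2CN$. All asymptotic notation refers to an integer $w\to\infty$, with these quantities held constant. Let $q\in[w^\kappa,2w^\kappa]$ be a prime, and set
\[
d=w^{20},\quad b=w^{13},\quad h=2w^7,\quad B=2h,\quad K=\lceil2\epsilon^{-1}\ln(1/\epsilon)\rceil\,w.
\]

\paragraph{Labels and Their Rank.}
Choose $d$ linear forms on $\F_q^N$, any $N$ of which are linearly independent. The rows of a Vandermonde matrix will do. A \emph{slot} is a level set of one of these forms, so the slots are $dq$ affine hyperplanes, and each point lies in $d$ of them. A \emph{label} is a pair $(T,p)$, where $T$ is a slot and $p:T\to\F_q$ is a polynomial of total degree at most $D$. For a set $A$ of labels, $A_T$ denotes its labels in slot $T$.

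For a point $U$, the graph $\Gamma_U$ has as vertices all labels whose slots contain $U$. Two vertices $(T,p)$ and $(T',p')$ are adjacent if $T\neq T'$ and $p=p'$ on all of $T\cap T'$. We use two standard facts about a nonzero polynomial of degree at most $D<q$ on an affine space over $\F_q$. It vanishes on at most a $D/q$ fraction of the points (the Schwartz--Zippel lemma). It also vanishes identically on at most $D$ hyperplanes, since each of them contributes a linear factor.

\begin{lemma}\label{lem:graph}
The common neighbors of two distinct nonadjacent vertices of $\Gamma_U$ lie in at most $D$ slots. Distinct maximal cliques of $\Gamma_U$ share at most $D$ vertices.
\end{lemma}
\emph{Proof:} Let the two vertices be $(T,p)$ and $(T',p')$, where possibly $T=T'$. Then $p-p'$ is a nonzero polynomial on $T\cap T'$. If a common neighbor lies in slot $T''$, then $T''\neq T,T'$, and $p-p'$ vanishes on $T\cap T'\cap T''$. Any four of our forms are independent, so different slots $T''$ through $U$ give different hyperplanes of $T\cap T'$. This proves the first claim.

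If $Q\neq Q'$ are maximal cliques, then some vertex of $Q\setminus Q'$ is not adjacent to some vertex of $Q'\setminus Q$. The vertices of $Q\cap Q'$ are common neighbors of these two, and they lie in distinct slots. $\Box$

For a vertex set $A$ of $\Gamma_U$ and families $J,\cQ$ of maximal cliques of $\Gamma_U$, define
\begin{gather*}
\cp(A)=\sum_{T\ni U}\min\{|A_T|,B\},\qquad G(A,J)=\cp\Big(A\cup\bigcup J\Big)-\sum_{Q\in J}(|Q|-b),\\
R_\cQ(A)=\min\Big\{d,\ \min_{J\subseteq\cQ,\ |J|\leq h}G(A,J)\Big\}.
\end{gather*}
Roughly, $R_\cQ$ counts labels, but each slot contributes at most $B$ and each clique of $\cQ$ at most $b$. This is a variant of the construction in \cite{BH}.

\begin{lemma}\label{lem:rank}
For large $w$, the following hold.
\begin{enumerate}
\item[(a)] $R_\cQ$ is monotone and submodular, with values in $[0,d]$.
\item[(b)] $R_\cQ(A)\leq\cp(A\setminus\bigcup J)+b|J|$ whenever $J\subseteq\cQ$ and $|J|\leq h$.
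\item[(c)] If $Q\notin\cQ$ is a maximal clique of size $d$, then $R_\cQ(Q)=d$.
\item[(d)] For each $A$, at most $h$ cliques $Q$ satisfy $R_{\cQ\setminus\{Q\}}(A)\neq R_\cQ(A)$.
\end{enumerate}
\end{lemma}
\emph{Proof:} If $|J|\leq2h=B$, then $\bigcup J$ has at most $B$ labels in each slot. By Lemma~\ref{lem:graph} and $Dh\leq b/2$,
\begin{equation}\label{eq:G}
G(A,J)\geq G(\emptyset,J)\geq b|J|-D\binom{|J|}{2}\geq\frac{b|J|}{2}.
\end{equation}
Thus $R_\cQ\geq0$, and monotonicity is clear. Since $bh/2=d$, (\ref{eq:G}) also shows that $R_\cQ(A)\leq G(A,J)$ for all $J\subseteq\cQ$ with $|J|\leq2h$.

If $R_\cQ(A)=d$ or $R_\cQ(A')=d$, the submodular inequality for $A,A'$ follows from monotonicity. Otherwise, let $J$ and $J'$ attain the two minima. As $\cp$ is monotone and submodular,
\begin{align*}
R_\cQ(A)+R_\cQ(A')&\geq G(A\cup A',J\cup J')+G(A\cap A',J\cap J')\\
&\geq R_\cQ(A\cup A')+R_\cQ(A\cap A').
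\end{align*}
This proves (a). Part (b) follows from $\cp(A\cup\bigcup J)\leq\cp(A\setminus\bigcup J)+\sum_{Q\in J}|Q|$. For (c), we have $G(Q,\emptyset)=d$, and for $J\neq\emptyset$, (\ref{eq:G}) gives $G(Q,J)=G(\emptyset,J\cup\{Q\})+d-b\geq d$. For (d), fix a $J$ that attains the inner minimum. Deleting a clique outside $J$ from $\cQ$ does not change that minimum. $\Box$

Write $R_U$ for $R_\cQ$ when $\cQ$ consists of all maximal cliques of $\Gamma_U$. The next lemma is the core of the lower bound. Once cliques are penalized, a fixed set of labels beats the chance rate $\lambda$ with probability not much more than $1/q$.

\begin{lemma}\label{lem:layer}
Let $A$ be a set of $sdq$ labels, where $0\leq s\leq rw$. Let $U$ be a uniform point, and let $\xi_v$, $v\in\F_q$, be Bernoulli variables of mean $\lambda$, all independent. Put $A^\xi=\{(T,p)\in A:U\in T,\ \xi_{p(U)}=1\}$ and $X=R_U(A^\xi)/d$. For a constant $c_0$, and uniformly in $A$,
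\[
\Pr[X>s+1/w]=O(q^{-2t}),\qquad\Pr[X>\lambda s+c_0/w]=O(w^{17}/q).
\]
\end{lemma}
\emph{Proof:} Let $\Lambda=\sum_{T\ni U}\min\{|A_T|,B/\lambda\}$. Then $\E[\Lambda]\leq sd$. The sum has one term for each of the $d$ forms. These terms are $N$-wise independent and of size $O(w^7)$. In the expansion of the $N$-th central moment, a product vanishes if some term occurs in it exactly once. So this moment is $O((dw^{14})^{N/2})$. As $N$ is even, Markov's inequality gives
\[
\Pr[\Lambda>sd+d/w]=O\big((w^{16}/d)^{N/2}\big)=O(w^{-2N})=O(q^{-2t}).
\]
Since $R_U(A^\xi)\leq\cp(A^\xi)\leq\Lambda$, the first bound follows.

Call a slot \emph{heavy} if $|A_T|>B/\lambda$. Let $A'$ consist of the labels of $A$ whose slots contain $U$ and are not heavy. An \emph{accident} is an ordered pair of distinct nonadjacent labels of $A'$ with the same value at $U$. Fix two forms, possibly equal, and condition on their slots $T,T'$ through $U$. Then $U$ is uniform on $T\cap T'$. There are $O(w^{14})$ pairs of labels of $A'$ in these slots, and each is an accident with probability at most $D/q$. So the expected number of accidents is $O(d^2w^{14}/q)$. Except with probability $O(w^{17}/q)$, there are at most $d^2/w^3$ accidents and $\Lambda\leq sd+d/w$. Fix such a point $U$, and note that $|A'|\leq\Lambda=O(wd)$.

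Call a label of $A'$ \emph{rich} if it has at least $d/w^4$ neighbors in $A'$, and \emph{poor} otherwise. We cover almost all rich labels by a few cliques. By Lemma~\ref{lem:graph}, two nonadjacent labels have $O(w^7)$ common neighbors in $A'$. Let $I$ be a largest independent set of rich labels. Then $|I|<w^6$, since otherwise the neighborhoods of $w^6$ of its members would contain $w^2d-O(w^{19})>|A'|$ labels of $A'$. Hence only $O(w^{19})=O(d/w)$ labels of $A'$ have two or more neighbors in $I$. Every rich label outside $I$ has at least one neighbor in $I$. For $a\in I$, the rich labels whose only neighbor in $I$ is $a$ form a clique together with $a$. Indeed, replacing $a$ by two nonadjacent ones would enlarge $I$. Extend these cliques to maximal cliques of $\Gamma_U$. We obtain a family $J$ with $|J|\leq w^6\leq h$ that covers all but $O(d/w)$ rich labels, and $b|J|\leq d/w$.

Let $n_v$ be the number of poor labels with value $v$ at $U$. Two labels with the same value are equal, are adjacent, or form an accident. Therefore
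\[
\sum_vn_v^2\leq|A'|(1+d/w^4)+d^2/w^3=O(d^2/w^3).
\]
By Hoeffding's inequality, $\sum_vn_v\xi_v\leq\lambda|A'|+d/w$ except with probability $e^{-\Omega(w)}=O(1/q)$. Suppose this holds, and let $\eta$ be the number of heavy slots through $U$. Then Lemma~\ref{lem:rank}(b) gives
\[
R_U(A^\xi)\leq B\eta+\lambda|A'|+O(d/w)=\lambda\Lambda+O(d/w)\leq\lambda sd+O(d/w).
\]
This proves the second bound. $\Box$

\paragraph{The Null and Planted Instances.}
An item is a tuple $(\nu,j,z,a)$, consisting of a \emph{part} $\nu\in[r]$, a \emph{color} $j\in[l]$, a \emph{layer} $z\in[K]$ and a label $a$. Set
\[
k=rwdq,\qquad m=q^{t+1}.
\]
The $m$ users are drawn independently. For each part $\nu$, a user has a uniform point $U_\nu\in\F_q^N$ and sets $g_\nu(v)\sim\mathcal P$ for $v\in\F_q$, all independent. The labels that she likes in a set $S$ of items are
\[
A_{\nu,j,z}(S)=\{(T,p):(\nu,j,z,(T,p))\in S,\ U_\nu\in T,\ j\in g_\nu(p(U_\nu))\}.
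\]
Let $Y_{\nu,z}(S)=\frac1d\sum_{j\in[l]}R_{U_\nu}(A_{\nu,j,z}(S))$, which lies in $[0,l]$. Her \emph{null function} is
\[
f^0(S)=\frac1r\sum_{\nu\in[r]}\min\Big\{1-\epsilon,\ 1-\exp\Big(-\frac1w\sum_{z\in[K]}Y_{\nu,z}(S)\Big)\Big\}.
\]

Independently of the users and of each other, draw a uniform polynomial $c$ of degree at most $D$ on $\F_q^N$ and a uniform set $Z\subseteq[K]$ of size $w$. The restrictions of $c$ to the $d$ slots through a point $U$ form a maximal clique $Q_U(c)$ of $\Gamma_U$. Define $Y^c_{\nu,z}$ like $Y_{\nu,z}$, but with $Q_{U_\nu}(c)$ deleted from the family of cliques. Let
\[
\psi(x)=e^{-x}\ \mbox{ for } x\leq\epsilon,\qquad\psi(x)=e^{-\epsilon}(1+\epsilon-x)^+\ \mbox{ for } x>\epsilon.
\]
This function is convex and nonincreasing, with $0\leq\psi(x)\leq e^{-x}$ and $\psi(1)\leq\epsilon$. Put $x_\nu=\frac1w\sum_{z\in Z}Y^c_{\nu,z}(S)$ and $y_\nu=\frac1w\sum_{z\notin Z}Y^c_{\nu,z}(S)$. The user's \emph{planted function} is
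\[
f^{c,Z}(S)=\frac1r\sum_{\nu\in[r]}\min\{1-\epsilon,\ 1-\psi(x_\nu)e^{-y_\nu}\}.
\]
Finally, with $P_1,\dots,P_r$ drawn independently from $\mathcal P$, define
\[
\chi=\E\Big[\max_{j\in[l]}\frac{|\{\nu:j\in P_\nu\}|}{r}\Big],\qquad\beta=1-e^{-\lambda}+\frac{(t-1)(1-\lambda)}{e\lambda r}.
\]

\begin{lemma}\label{lem:yes}
The functions $f^0$ and $f^{c,Z}$ are monotone and submodular, with values in $[0,1]$. The planted instance satisfies $\E[OPT_l]\geq(1-\epsilon)\chi m$.
\end{lemma}
\emph{Proof:} By Lemma~\ref{lem:rank}(a), $Y_{\nu,z}$, $x_\nu$ and $y_\nu$ are monotone submodular functions of $S$. Applying a concave nondecreasing function preserves this property, which settles $f^0$. It also shows that $F_1=\psi(x_\nu)$ and $F_2=e^{-y_\nu}$ are nonnegative, nonincreasing and supermodular. When an item is added to $S$ to form $S'$, the product $F_1F_2$ drops by
\[
(F_1(S)-F_1(S'))F_2(S)+F_1(S')(F_2(S)-F_2(S')).
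\]
All four factors are nonnegative and nonincreasing in $S$. So $1-F_1F_2$ is monotone and submodular, and hence so is $f^{c,Z}$.

For $j\in[l]$, let $O_j$ consist of the items $(\nu,j,z,(T,c|_T))$ over all parts $\nu$, all $z\in Z$ and all slots $T$. Then $|O_j|=k$. If $j\in g_\nu(c(U_\nu))$, then $A_{\nu,j,z}(O_j)=Q_{U_\nu}(c)$ for all $z\in Z$. In that case $x_\nu=1$ by Lemma~\ref{lem:rank}(c), and part $\nu$ contributes $(1-\epsilon)/r$ to $f^{c,Z}(O_j)$. The $r$ sets $g_\nu(c(U_\nu))$ are independent samples from $\mathcal P$, which gives the bound. $\Box$

\begin{lemma}\label{lem:no}
Let $L=O(k^{t-\delta}+m^{t/(t+1)-\delta})$. With probability $1-o(1)$, every menu of at most $L$ sets has value at most $(\beta+o(1))m$ in the null instance.
\end{lemma}
\emph{Proof:} Fix a feasible set $S$, and let it have $s_\nu wdq$ items in part $\nu$. Then $\sum_\nu s_\nu\leq r$. For a random user, apply Lemma~\ref{lem:layer} to the labels of $S$ in each of the $O(w)$ triples $(\nu,j,z)$. Except with probability $O(wq^{-2t})$, every part satisfies
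\[
\frac1w\sum_zY_{\nu,z}(S)\leq s_\nu+O(1/w).
\]
Moreover, each part satisfies the stronger bound $\lambda s_\nu+O(1/w)$ except with probability $O(w^{18}/q)$, independently of the other parts. So, except with probability at most $(w^{19}/q)^t$, the weaker bound holds in all parts and the stronger one fails in at most $t-1$ of them. For $s\geq0$,
\[
e^{-\lambda s}-e^{-s}\leq(1-\lambda)se^{-\lambda s}\leq\frac{1-\lambda}{e\lambda}.
\]
Outside the exceptional event, concavity therefore gives
\[
f^0(S)\leq\frac1r\sum_\nu(1-e^{-\lambda s_\nu})+\frac{(t-1)(1-\lambda)}{e\lambda r}+O(1/w)\leq\beta+O(1/w).
\]

The number of users who are exceptional for $S$ is binomial, with mean at most $w^{19t}q$. A binomial variable exceeds $a$ with probability at most $2^{-a}$ whenever $a$ is at least six times its mean. There are at most $(n+1)^k=2^{O(w^{21}q\log w)}$ feasible sets. So with probability $1-o(1)$, each of them has at most $w^{22t}q$ exceptional users. Since $q^\delta\geq w^{44t}$, we have $L=O(w^{21t}q^{t-\delta})=O(w^{-23t}q^t)$. Thus only $O(m/w)$ users are exceptional for some set of a given menu, and each contributes at most $1$. $\Box$

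\begin{lemma}\label{lem:hide}
For any fixed user and any fixed $S\subseteq\Omega$, uniformly in both,
\[
\Pr_{c,Z}[f^{c,Z}(S)\neq f^0(S)]=o\big((nm)^{-C}\big).
\]
\end{lemma}
\emph{Proof:} Let $M=\binom{N-1+D}{D}\geq t+3$. Each slot has $q^M$ labels, so $n=O(w^{21}q^{M+1})$ and $nm\leq q^{M+t+3}\leq q^{2M}$. The polynomial $c$ has $\binom{N+D}{D}=(2C+1)M$ coefficients. As $d>D$, the map $c\mapsto Q_U(c)$ is injective for every $U$. Apply Lemma~\ref{lem:rank}(d) to each of the $O(w)$ sets $A_{\nu,j,z}(S)$. Except with probability $O(w^8q^{-(2C+1)M})$, we have $Y^c_{\nu,z}(S)=Y_{\nu,z}(S)$ for all $\nu$ and $z$.

Call a part \emph{full} if $\sum_zY_{\nu,z}(S)\geq w\ln(1/\epsilon)$. For a part that is not full, the mean of $\frac1w\sum_{z\in Z}Y_{\nu,z}(S)$ is at most $w\ln(1/\epsilon)/K\leq\epsilon/2$. By Hoeffding's inequality for sampling without replacement \cite{Hoef}, this quantity is at most $\epsilon$ except with probability $\exp(-w\epsilon^2/(2l^2))$.

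Suppose that none of these failures occurs. A full part contributes $(1-\epsilon)/r$ to both functions, because $\psi(x)\leq e^{-x}$. Every other part has $x_\nu\leq\epsilon$, so $\psi(x_\nu)=e^{-x_\nu}$ and the two contributions are again equal. Since $q$ is polynomial in $w$, the total failure probability is $o(q^{-2CM})$. $\Box$

We now combine these lemmas and choose the parameters.

\begin{theorem}\label{thm:lb}
Fix integers $l\geq2$ and $t\geq1$, and let $\delta\in(0,1)$. Suppose that a polynomial-query algorithm outputs $O(k^{t-\delta}+m^{t/(t+1)-\delta})$ sets and has ratio $\rho$. Then
\[
\rho\leq1-\frac1e-\frac1{1000}\min\Big\{1,\frac{\ln l}{t}\Big\}.
\]
If $t=1$, then $\rho\leq1-e^{-1/l}$.
\end{theorem}
\emph{Proof:} We may assume that the algorithm queries every user on every set that it outputs. Choose $C$ so that it makes at most $(nm)^C$ queries in total. Fix the users and the algorithm's random bits. Its queries on the null instance are then fixed and do not depend on $(c,Z)$. By Lemma~\ref{lem:hide}, with probability $1-o(1)$ all of them receive the same answers in the planted instance. In that case the algorithm outputs the same menu on both instances, and this menu has the same value in both.

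By Lemma~\ref{lem:no}, its expected value on the random planted instance is therefore at most $(\beta+o(1))m$. By Lemma~\ref{lem:yes}, this expected value is at least $\rho(1-\epsilon)\chi m$. Letting $w\to\infty$ and then $\epsilon\to0$, we obtain $\rho\leq\beta/\chi$ for every choice of $r$, $\lambda$ and $\mathcal P$.

For $t=1$, take $r=1$ and let $\mathcal P$ be a uniformly random singleton. Then $\lambda=1/l$, $\chi=1$ and $\beta=1-e^{-1/l}$.

For general $t$, take $r=4t$, $\lambda=\max\{1/2,l^{-1/(10r)}\}$ and $\gamma=1-\lambda$. Let $\mathcal P$ include each color independently with probability $\lambda$. Since $e^{-\lambda}\geq(1+\gamma)/e$,
\[
\beta\leq1-\frac{1+\gamma}{e}+\frac{\gamma}{2e}=1-\frac1e-\frac{\gamma}{2e}.
\]
Let $X_j$ be the number of parts $\nu$ with $j\notin P_\nu$. These variables are independent, and $\min_jX_j\leq X_1\prod_{j\geq2}\mathbf 1[X_j\geq1]$. Hence
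\[
1-\chi\leq\gamma(1-\lambda^r)^{l-1}\leq\gamma(1-l^{-1/10})^{l-1}\leq\gamma/10.
\]
The last step uses Bernoulli's inequality twice: for $a=1/10$,
\[
(1-l^{-a})^{-(l-1)}=\Big(1+\frac1{l^a-1}\Big)^{l-1}\geq\frac{l-1}{l^a-1}\geq\frac1a.
\]
As $\beta\leq\chi$, we get $\beta/\chi\leq\beta+1-\chi\leq1-1/e-0.08\gamma$. Finally, $\gamma=\min\{1/2,\,1-e^{-(\ln l)/(40t)}\}\geq\frac1{80}\min\{1,(\ln l)/t\}$. $\Box$

Together, the two theorems determine the menu size.

\begin{corollary}\label{cor:tight}
Fix $l\geq2$. For a ratio $\rho$, let $a_k(\rho)$ be the infimum of all $a$ such that some polynomial-query algorithm has ratio $\rho$ with $O(k^a)$ sets. Define $a_m(\rho)$ in the same way with $O(m^a)$ sets.
\begin{enumerate}
\item[(a)] If $\rho=1-1/e-\epsilon$ with $0<\epsilon\leq1/3000$, then, with absolute implied constants,
\[
a_k(\rho)=\Theta(\epsilon^{-1}\log l),\qquad a_m(\rho)=1-\Theta(\epsilon/\log l).
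\]
\item[(b)] If $\rho\leq1-e^{-1/l}$, then one set suffices. If $1-e^{-1/l}<\rho<\frac45(1-e^{-1/\sqrt l})$, then $a_k(\rho)=1$ and $a_m(\rho)=1/2$. This interval is nonempty for every $l\geq2$.
\end{enumerate}
\end{corollary}
\emph{Proof:} The upper bounds in (a) are Corollary~\ref{cor:alg}(a). For the lower bounds, take $t=\lceil(\ln l)/(2000\epsilon)\rceil$, which is less than $(\ln l)/(1000\epsilon)$. The loss in Theorem~\ref{thm:lb} then exceeds $\epsilon$, so $a_k(\rho)\geq t$ and $a_m(\rho)\geq1-1/(t+1)$.

Part (b) follows from Lemma~\ref{lem:single}, Theorem~\ref{thm:lb} with $t=1$, and Theorem~\ref{thm:alg} with $t=2$. The interval contains $0.4$ for $l=2$, contains $0.3$ for $l=3$, and contains $1/l$ for $l\geq4$. $\Box$

\paragraph{Discussion on the Remaining Gaps}
Corollary~\ref{cor:tight}(a) determines the exponents up to constant factors, which we have not tried to optimize. The exact best ratio with $O(k^{t-1})$ sets remains open for $t\geq2$. The running time of Algorithm~\ref{alg} is polynomial only for fixed $t$, and it would be useful to make it polynomial in the input size and the menu size together. Finally, Theorem~\ref{thm:lb} is a statement about value queries. We do not know whether the same menu sizes are necessary, under a standard complexity assumption, for explicitly given functions such as coverage functions.

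\end{document}
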